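\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof of the formula for the parameter-based\\
Fisher information of Jacobi and Laguerre polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The formula of Dehesa, Olmos and Y\'a\~nez for the Fisher information of the
Jacobi and Laguerre polynomials with respect to a parameter is proved by
integrating a single pointwise identity. The proof applies to every positive
weight $h(x)[t(x)]^\theta$ whose moments are finite for $\theta$ in an open
interval. The explicit Jacobi, Laguerre, Gegenbauer and Grosjean values are
also derived, with a correction for the Grosjean polynomials of the first kind.
\end{abstract}

\section{Introduction}

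Let $\rho(x;\theta)$ be a probability density in $x$ which depends smoothly on
a real parameter $\theta$, and let a dot denote $\partial/\partial\theta$. Its
Fisher information \cite{FIS} is
\begin{equation}\label{fisher}
  I(\theta)=\int\frac{\dot\rho^{\,2}}{\rho}\,dx .
\end{equation}
Two textbook properties of this quantity lie behind the present note.
\begin{enumerate}
\item The information identity \cite{BAR,FIS}. Wherever $\rho>0$ one has
  $\dot\rho^{\,2}/\rho-\ddot\rho=-\rho\,\partial_\theta^2\ln\rho$. So $I$ is
  the mean value of $-\partial_\theta^2\ln\rho$, provided that
  $\int\rho\,dx=1$ may be differentiated twice under the integral sign.
\item Exponential families. A factor $h(x)[t(x)]^\theta$ of $\rho$ contributes
  nothing to $\partial_\theta^2\ln\rho$. This is why the information of an
  exponential family can be read off from its normalizing constant.
\end{enumerate}

The densities of interest here are the Rakhmanov densities
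$\rho=\omega\,\tilde y_n^2$, where $\tilde y_n$ is the orthonormal polynomial
of degree $n$ for a weight $\omega$. For the classical families,
S\'anchez-Ruiz and Dehesa \cite{SAN} computed their Fisher information under
translations of $x$. Dehesa, Olmos and Y\'a\~nez \cite[Theorem 1]{DOY} then
expressed the information with respect to a Laguerre or Jacobi parameter by
means of the expansion coefficients of $\partial_\theta\tilde y_n$. They expand
the square of $\partial_\theta(\omega^{1/2}\tilde y_n)$ into three integrals.
Two of these contain $\ln t$ or $\ln^2t$, and they are evaluated by a lemma
consisting of three further integral identities. This is the only earlier
proof of the theorem that we know. Later, Dominici \cite{DOM} treated the
Meixner--Pollaczek, Meixner, Krawtchouk and Charlier polynomials, again by
squaring the first derivative, with the help of their recurrence relations.

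The expansion coefficients themselves are not derived in \cite{DOY}, but taken
from earlier work \cite{FRO,KOE,KS,RON}. Szmytkowski \cite{SZM} has since
obtained them, family by family, from the differentiated differential
equation, a lowering relation and the Christoffel--Darboux formula.

Our proof consists in applying properties 1 and 2 with the polynomial written
in monic form. The weight then disappears from $\partial_\theta^2\ln\rho$.
Three terms remain: one integrates to zero by orthogonality, and the other two
give the two terms of the theorem. No integral containing $\ln t$ has to be
evaluated, and the lemma on such integrals is not needed. The tools are old;
log-likelihood Hessians of other squared densities appear, for instance, in
\cite{TSU}. What we contribute is the observation that they give this theorem
at once.

Section 2 fixes the notation and the regularity (Lemma 1). To keep the note
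self-contained it also derives the Laguerre and Jacobi coefficients, by one
computation for both families (Lemma 2); the proof of the general formula does
not use it. The theorem is proved in Section 3 and applied to the Gegenbauer
and Grosjean polynomials in Section 4. Section 5 contains conclusions and open
problems.

\section{Some properties of polynomials with a parameter-dependent weight}

Throughout, $\theta$ ranges over an open interval $\Theta$, the functions $h$
and $t$ are positive and measurable on $(a,b)$, and
\begin{equation}\label{weight}
  \omega(x;\theta)=h(x)[t(x)]^\theta,\qquad
  \int_a^b|x|^j\,\omega(x;\theta)\,dx<\infty
  \quad(j=0,1,\ldots;\ \theta\in\Theta).
\end{equation}
We write $\langle f,g\rangle=\int_a^bfg\,\omega\,dx$. The orthonormal
polynomials are $\tilde y_k(x;\theta)$, the sign of each leading coefficient
being chosen independently of $\theta$. We fix $n\ge0$ and put
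\[
  \tilde y_n(x;\theta)=\kappa(\theta)\,p(x;\theta),\qquad p\ \text{monic}.
\]

\begin{lemma}
The coefficients of the polynomials $\tilde y_k$ are smooth in $\theta$, and
$\int_a^b\omega\,\tilde y_n^2\,dx$ may be differentiated repeatedly under the
integral sign. The numbers $\tilde A_k(\theta)$ defined by
\begin{equation}\label{expansion}
  \frac{\partial\tilde y_n}{\partial\theta}
  =\sum_{k=0}^n\tilde A_k(\theta)\,\tilde y_k
\end{equation}
satisfy
\begin{equation}\label{monic}
  \tilde A_n=\frac{\dot\kappa}{\kappa},\qquad
  \sum_{k=0}^{n-1}\tilde A_k\,\tilde y_k=\kappa\,\dot p .
\end{equation}
\end{lemma}

\begin{proof}
If $\theta_0\pm2\varepsilon\in\Theta$ and $|\theta-\theta_0|<\varepsilon$, then
$|\ln t|^m\,t^\theta\le
C_{m,\varepsilon}(t^{\theta_0-2\varepsilon}+t^{\theta_0+2\varepsilon})$. By
dominated convergence the moments of $\omega$ may be differentiated repeatedly
under the integral sign. The Gram--Schmidt process therefore yields smooth
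coefficients, and $\int\omega\,\tilde y_n^2\,dx$ is a finite sum of moments
with smooth multipliers. Finally,
$\partial_\theta\tilde y_n=(\dot\kappa/\kappa)\,\tilde y_n+\kappa\dot p$, and
$\deg\dot p<n$ because $p$ is monic.
\end{proof}

The comparison of leading coefficients in Eq.~(\ref{monic}) is standard; see
\cite{KS} and \cite[Appendix]{SZM}.

The Laguerre weight $x^\alpha e^{-x}$ on $(0,\infty)$ and the Jacobi weight
$(1-x)^\alpha(1+x)^\beta$ on $(-1,1)$, where $\alpha,\beta>-1$, have the form
(\ref{weight}) with $\theta=\alpha$. Put $s=\alpha+\beta+1$. We take from
\cite[Chapters IV and V]{SZE} their differential equations and normalizations.
With primes denoting $x$-derivatives, the equations are
\begin{equation}\label{ode}
  D\tilde y_k=\mu_k\tilde y_k,\qquad
  Df=-\frac{(\sigma\omega f')'}{\omega},\qquad \sigma(x)=(x-c)\,r(x),
\end{equation}
where $c=0$, $r=1$, $\mu_k=k$ in the Laguerre case, and $c=1$, $r=-1-x$,
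$\mu_k=k(k+s)$ in the Jacobi case. With the usual signs, $\tilde y_k(c)$ is
$\sqrt{e_k}$ times a positive factor independent of $k$, where
\begin{align}
  e_k&=\frac{\Gamma(k+\alpha+1)}{k!},&
  \kappa^{-2}&=n!\,\Gamma(n+\alpha+1)\label{dataL}\\
\intertext{in the Laguerre case, and}
  e_k&=\frac{(2k+s)\Gamma(k+s)\Gamma(k+\alpha+1)}{k!\,\Gamma(k+\beta+1)},&
  \kappa^{-2}&=\frac{2^{2n+s}n!\,\Gamma(n+\alpha+1)\Gamma(n+\beta+1)\Gamma(n+s)}
  {\Gamma(2n+s)\Gamma(2n+s+1)}\label{dataJ}
\end{align}
in the Jacobi case. Here and below, $(2k+s)\Gamma(k+s)$ means $\Gamma(s+1)$
when $k=0$. When $n=0$, the factors or terms with arguments $n+s$ and $2n+s$
cancel and are omitted. As usual $\psi=\Gamma'/\Gamma$, its derivative is
$\psi^{(1)}$, and $(z)_m=z(z+1)\cdots(z+m-1)$.

\begin{lemma}
Let $\theta=\alpha$ and $0\le k<n$. For the Laguerre polynomials,
\begin{equation}\label{AL}
  \tilde A_k^{(L)}=\frac{1}{n-k}\sqrt{\frac{e_k}{e_n}},\qquad
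  \tilde A_n^{(L)}=-\frac12\,\psi(n+\alpha+1),
\end{equation}
and for the Jacobi polynomials,
\begin{equation}\label{AJ}
\begin{aligned}
  \tilde A_k^{(J_\alpha)}&=\frac{2n+s}{(n-k)(n+k+s)}\sqrt{\frac{e_k}{e_n}},\\
  \tilde A_n^{(J_\alpha)}&=\frac12\bigl[\psi(2n+s)+\psi(2n+s+1)-\psi(n+s)
  -\psi(n+\alpha+1)-\ln2\bigr].
\end{aligned}
\end{equation}
For $\theta=\beta$ and $0\le k\le n$, the Jacobi coefficients are
\begin{equation}\label{AJb}
  \tilde A_k^{(J_\beta)}(\alpha,\beta)
  =(-1)^{n-k}\tilde A_k^{(J_\alpha)}(\beta,\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The values of $\tilde A_n=\dot\kappa/\kappa$ follow from
Eqs.~(\ref{dataL})--(\ref{dataJ}), and Eq.~(\ref{AJb}) from the reflection
$x\mapsto-x$. Let $k<n$. Since $\alpha,\beta>-1$, integration by parts leaves
no boundary terms and gives
$\langle Df,g\rangle=\langle\sigma f',g'\rangle=\langle f,Dg\rangle$ for
polynomials $f,g$. As in \cite{SZM}, we differentiate
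$D\tilde y_n=\mu_n\tilde y_n$ with respect to $\alpha$. The derivative of $D$
is $-r\,d/dx$, so the inner product with $\tilde y_k$ gives
\[
  (\mu_n-\mu_k)\,\tilde A_k=-\langle r\tilde y_n',\tilde y_k\rangle .
\]
Put $\gamma=\tilde y_k(c)/\tilde y_n(c)=\sqrt{e_k/e_n}$. The polynomial
$\gamma\tilde y_n-\tilde y_k$ vanishes at $c$, so it equals $(x-c)Q'$ for some
polynomial $Q$. By comparison of leading terms, both $nQ-\gamma\tilde y_n$ and
$r\tilde y_n'-nr'\tilde y_n$ have degree less than $n$. Hence
\[
  \langle r\tilde y_n',\gamma\tilde y_n-\tilde y_k\rangle
  =\langle\sigma\tilde y_n',Q'\rangle
  =\mu_n\langle\tilde y_n,Q\rangle=\frac{\gamma\mu_n}{n},
  \qquad
  \langle r\tilde y_n',\tilde y_n\rangle=nr' .
\]
Therefore $(\mu_n-\mu_k)\tilde A_k=\gamma\,(\mu_n/n-nr')$. The last factor is
$1$ in the Laguerre case and $2n+s$ in the Jacobi case.
\end{proof}

These are the coefficients given in \cite{DOY}. (For $k=0$ and $s\le0$, the
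Jacobi expressions there agree with ours up to sign, as a limit if $s=0$. Only
their squares are used.)

\section{Fisher information of the Jacobi and Laguerre polynomials}

The parameter-based Fisher information of $\tilde y_n$ is the quantity
(\ref{fisher}) for $\rho=\omega\,\tilde y_n^2$, namely
\begin{equation}\label{In}
  I_n(\theta)=\int_a^b\frac{\dot\rho^{\,2}}{\rho}\,dx
  =4\int_a^b\Bigl[\partial_\theta\bigl(\omega^{1/2}\tilde y_n\bigr)\Bigr]^2dx .
\end{equation}
The two integrands coincide away from the finitely many zeros of $\tilde y_n$.

\begin{theorem}
For every weight satisfying (\ref{weight}), every $\theta\in\Theta$ and every
$n\ge0$,
\begin{equation}\label{main}
  I_n(\theta)=2\sum_{k=0}^{n-1}\bigl[\tilde A_k(\theta)\bigr]^2
  -2\,\frac{\partial\tilde A_n(\theta)}{\partial\theta},
\end{equation}
with $\tilde A_k$ defined by Eq.~(\ref{expansion}). In particular this holds
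for the Laguerre and Jacobi polynomials with $\alpha,\beta>-1$, whose
coefficients are given by Eqs.~(\ref{AL})--(\ref{AJb}).
\end{theorem}

\noindent\textbf{Remark.} The Laguerre and Jacobi cases are Theorem 1 of
\cite{DOY}. By Eq.~(\ref{monic}),
$-2\,\partial_\theta\tilde A_n=\partial_\theta^2\ln\kappa^{-2}$, so for $n=0$
the statement is the usual formula for an exponential family.

\begin{proof}
Away from the zeros of $p$ we have
$\ln\rho=\ln h+\theta\ln t+2\ln|p|+2\ln|\kappa|$. Differentiate twice in
$\theta$, recall that $\dot\kappa/\kappa=\tilde A_n$, and multiply by
$-\rho=-\kappa^2p^2\omega$:
\begin{equation}\label{key}
  \frac{\dot\rho^{\,2}}{\rho}-\ddot\rho
  =2(\kappa\dot p)^2\,\omega-2\kappa^2\,p\,\ddot p\,\omega
  -2\,\frac{\partial\tilde A_n}{\partial\theta}\,\rho .
\end{equation}
Now integrate over $(a,b)$. Since $\int\rho\,dx=1$, we have
$\int\ddot\rho\,dx=0$. Since $p$ is monic, $\ddot p$ has degree less than $n$
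and is orthogonal to $p$. Finally,
$\int(\kappa\dot p)^2\omega\,dx=\sum_{k<n}\tilde A_k^2$ by Eq.~(\ref{monic}).
This gives Eq.~(\ref{main}).
\end{proof}

Substituting the values of Lemma 2, we recover the two corollaries of
\cite{DOY}.

\begin{corollary}
For the Laguerre polynomials with $\alpha>-1$,
\[
  I_n^{(L)}(\alpha)=\psi^{(1)}(n+\alpha+1)
  +2\sum_{k=0}^{n-1}\frac{(k+1)_{n-k}}{(n-k)^2\,(k+\alpha+1)_{n-k}} .
\]
\end{corollary}

For $n\ge1$, the change of index $j=n-1-k$ turns the second term into
$\frac{2n}{n+\alpha}\,{}_4F_3(1,1,1,1-n;\,2,2,1-\alpha-n;\,1)$, the series
ending at $j=n-1$.

\begin{corollary}
For the Jacobi polynomials with $\alpha,\beta>-1$, and with $e_k$ as in
Eq.~(\ref{dataJ}),
\begin{align*}
  I_n^{(J_\alpha)}(\alpha,\beta)
  ={}&\frac{2(2n+s)^2}{e_n}\sum_{k=0}^{n-1}\frac{e_k}{(n-k)^2(n+k+s)^2}
  +\psi^{(1)}(n+\alpha+1)\\
  &+\psi^{(1)}(n+s)-\psi^{(1)}(2n+s)-\psi^{(1)}(2n+s+1),
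\end{align*}
and $I_n^{(J_\beta)}(\alpha,\beta)=I_n^{(J_\alpha)}(\beta,\alpha)$.
\end{corollary}

\section{Fisher information of the Gegenbauer and Grosjean polynomials}

In these families the two Jacobi parameters move together. The weights still
have the form (\ref{weight}), so Theorem 1 applies as stated, and the
coefficients follow from Lemma 2 by the chain rule. We take $n\ge1$.

The Gegenbauer weight has $\alpha=\beta=\lambda-\frac12$ with
$\theta=\lambda>-\frac12$, so that $t=1-x^2$ and $s=2\lambda$. Here
$\tilde A_k=[1+(-1)^{n-k}]\,\tilde A_k^{(J_\alpha)}$, and the duplication
formula reduces Eq.~(\ref{dataJ}) to
\[
  \kappa^{-2}=\frac{\pi\,2^{1-2n-2\lambda}\,n!\,\Gamma(n+2\lambda)}
  {\Gamma(n+\lambda)\Gamma(n+\lambda+1)} .
\]
Hence, in agreement with \cite{DOY},
\begin{align*}
  I_n^{(C)}(\lambda)={}&\frac{16\,n!\,(n+\lambda)}{\Gamma(n+2\lambda)}
  \sum_{\substack{0\le k<n\\ n-k\ \mathrm{even}}}
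  \frac{(2k+2\lambda)\Gamma(k+2\lambda)}{k!\,(n-k)^2(n+k+2\lambda)^2}\\
  &+4\psi^{(1)}(n+2\lambda)-\psi^{(1)}(n+\lambda)-\psi^{(1)}(n+\lambda+1).
\end{align*}

For the Grosjean polynomials, $\theta=\alpha$ and $\beta=s-1-\alpha$ with $s$
fixed: $s=0$ and $-1<\alpha<0$ for the first kind, $s=2$ and $-1<\alpha<2$ for
the second. Now $t=(1-x)/(1+x)$ and
$\tilde A_k=\tilde A_k^{(J_\alpha)}-\tilde A_k^{(J_\beta)}$. Put
\[
  \nu_k=\frac{(2k+s)\Gamma(k+s)}{k!},\qquad
  R_k=\frac{(k+\beta+1)_{n-k}}{(k+\alpha+1)_{n-k}} .
\]
Then $e_k/e_n=R_k\nu_k/\nu_n$, and exchanging $\alpha$ with $\beta$ inverts
$R_k$. Theorem 1 gives
\begin{align}
  I_n(\alpha)={}&2(2n+s)^2\sum_{k=0}^{n-1}\frac{\nu_k}{\nu_n}\,
  \frac{R_k+R_k^{-1}-2(-1)^{n-k}}{(n-k)^2(n+k+s)^2}\nonumber\\
  &+\psi^{(1)}(n+\alpha+1)+\psi^{(1)}(n+\beta+1).\label{grosjean}
\end{align}
For the second kind $\nu_k=2(k+1)^2$, and this is the value found in
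\cite{DOY}. For the first kind $\nu_k=2$ when $k\ge1$, but $\nu_0=1$. So the
term $k=0$ of the first-kind formula in the arXiv version of
\cite[Section 4]{DOY} has to be halved.

As a check, take the first kind with $n=1$ and $\alpha=-\frac12$.
Eq.~(\ref{grosjean}) gives $\pi^2+8$, while the uncorrected formula gives
$\pi^2+24$. Here $p=x+1+2\alpha$, and at $\alpha=-\frac12$ one has
$\kappa^2=2/\pi$ and $\dot\kappa=0$. With $x=\cos\phi$ and
$\ln t=-4\sum_{m\ \mathrm{odd}}m^{-1}\cos m\phi$, the definition (\ref{In}) and
Parseval's identity yield
\[
  I_1=\frac2\pi\int_0^\pi(4+\cos\phi\,\ln t)^2\,d\phi
  =8+4\sum_{j\ge1}\Bigl(\frac1{2j-1}+\frac1{2j+1}\Bigr)^2=\pi^2+8 .
\]

\section{Conclusions and open problems}

The theorem of Dehesa, Olmos and Y\'a\~nez is the integral of the pointwise
identity (\ref{key}). Apart from regularity, it rests on two facts: $\ln\omega$
is an affine function of the parameter, and the parameter derivatives of a
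monic polynomial have lower degree. The classical character of the Laguerre
and Jacobi families is needed only to evaluate the coefficients.

When $\ln\omega$ is not affine in $\theta$, the right-hand side of
Eq.~(\ref{key}) acquires the term $-\rho\,\partial_\theta^2\ln\omega$. This
happens for the Wilson polynomials, whose Fisher information is asked for in
\cite{DOY}. We have not evaluated the integral of this term, and that problem
is not settled here.

\begin{thebibliography}{99}

\bibitem{BAR} M.S. Bartlett, Approximate confidence intervals,
Biometrika 40 (1953) 12--19.

\bibitem{DOY} J.S. Dehesa, B. Olmos, R.J. Y\'a\~nez, Parameter-based Fisher's
information of orthogonal polynomials, arXiv:math/0606133 (2006).

\bibitem{DOM} D. Dominici, Fisher information of orthogonal polynomials I,
J. Comput. Appl. Math. 233 (2010) 1511--1518; arXiv:0708.2698.

\bibitem{FIS} R.A. Fisher, Theory of statistical estimation,
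Proc. Cambridge Philos. Soc. 22 (1925) 700--725.

\bibitem{FRO} J. Fr\"ohlich, Parameter derivatives of the Jacobi polynomials
and the Gaussian hypergeometric function, Integral Transforms Spec. Funct. 2
(1994) 253--266.

\bibitem{KOE} W. Koepf, Identities for families of orthogonal polynomials and
special functions, Integral Transforms Spec. Funct. 5 (1997) 69--102.

\bibitem{KS} W. Koepf, D. Schmersau, Representations of orthogonal
polynomials, arXiv:math/9703217 (1997).

\bibitem{RON} A. Ronveaux, A. Zarzo, I. Area, E. Godoy, Classical orthogonal
polynomials: dependence of parameters, J. Comput. Appl. Math. 121 (2000)
95--112.

\bibitem{SAN} J. S\'anchez-Ruiz, J.S. Dehesa, Fisher information of orthogonal
hypergeometric polynomials, J. Comput. Appl. Math. 182 (2005) 150--164.

\bibitem{SZE} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed.,
Amer. Math. Soc., Providence, 1975.

\bibitem{SZM} R. Szmytkowski, A note on parameter derivatives of classical
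orthogonal polynomials, arXiv:0901.2639 (2009).

\bibitem{TSU} R. Tsuchida, J. Liu, C.S. Ong, D. Sejdinovic, Squared families:
Searching beyond regular probability models, arXiv:2503.21128 (2025).

\end{thebibliography}

\end{document}
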